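\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\V}{{\mathbb V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\eof}{\hfill{$\Box$}\medskip}

\begin{document}

\title{Order-preserving quadratic BSDEs with jumps and matrix-valued stochastic Riccati equations on a random horizon}
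\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}.
We study systems of quadratic backward stochastic differential equations (BSDEs) on a horizon $[0,T\wedge\tau]$, driven by a Brownian motion and finitely many counting processes with bounded intensities. The unknown takes values in a finite-dimensional space ordered by an arbitrary closed convex pointed cone with nonempty interior. The generator is locally Lipschitz, with the natural quadratic bounds, and satisfies a pointwise form of the comparison principle. We prove that a minimal and a maximal solution exist between any ordered pair of bounded sub- and supersolutions of BMO type. They coincide if the generator is concave and the subsolution ends uniformly below the terminal value. This carries Kobylanski's existence theorem from the real line to every such cone, with no smallness condition and no Markovian, diagonal or triangular structure. For positive semidefinite matrices it gives a proof, by BSDE arguments alone, that matrix-valued stochastic Riccati equations with jumps and regime switching are uniquely solvable in the standard case and two singular cases, among nonnegative or uniformly positive solutions. This includes the Riccati uniqueness question left open by Hu, Shi and Xu. We also obtain a solvability criterion when the Hessian in the control is uniformly invertible of any signature, as in zero-sum games.

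\section{Introduction}
A stochastic linear-quadratic (LQ) problem with random coefficients is solved in feedback form through a stochastic Riccati equation (SRE), a backward stochastic differential equation (BSDE) that goes back to Bismut \cite{Bi}. When the control enters the noise, its generator is quadratic in the martingale integrand.

For a scalar state, one can treat the SRE as a BSDE in its own right; see Kohlmann and Tang \cite{KT}. The basic tool is the theorem of Kobylanski \cite{Ko}, by which a scalar quadratic BSDE with bounded data has a minimal and a maximal bounded solution. Kharroubi, Lim and Ngoupeyou \cite{KLN} took the BSDE route in a model with a jump at a random horizon. Hu, Shi and Xu \cite{HSX} added regime switching and proved existence in a standard case and two singular cases, in one of which the nondegeneracy comes from the jump alone. They left the uniqueness of their SREs with jumps open. Scalar methods also apply to constrained problems \cite{HSX2,HSWZ} and to zero-sum games \cite{ZX,TLX}.

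The matrix-valued theory has developed differently. Tang \cite{Ta,Ta2} solved the standard case, and Zhang, Dong and Meng \cite{ZDM} included Poisson jumps. Indefinite weights were treated by Du \cite{Du}, who used subsolutions, and by Sun, Xiong and Yong \cite{SXY}. Regime switching was added in \cite{WLXZ}, and indefinite problems with Poisson jumps were solved in \cite{DWXZ}. These works construct the solution from the control problem, through its Hamiltonian system or its value function, and they rely on the convexity of the cost.

The reason for this difference is that Kobylanski's theorem is false for general systems, as Frei and dos Reis \cite{FR} showed. Existence is known for small data \cite{Te}, for Markovian equations with suitable structure \cite{XZ}, and for diagonal, triangular and related generators \cite{HT,JZ,FHT}. A general matrix-valued SRE belongs to none of these classes. What it shares with a scalar equation is that it respects an order. For Lipschitz generators, Hu and Peng \cite{HP} characterized this property for the componentwise and the matrix order, using the viability theory of \cite{BQR}; see \cite{Zh} for jumps. It is natural to ask whether order preservation is enough to solve a quadratic system.

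Our main result, Theorem \ref{main}, shows that it is, for every closed convex pointed cone with nonempty interior in a finite-dimensional space. If the generator is locally Lipschitz with quadratic bounds and satisfies a pointwise comparison condition, then there are extremal solutions between any ordered pair of bounded sub- and supersolutions of BMO type. The generator need only be defined on a slightly larger order interval. Theorem \ref{unique} gives uniqueness for concave generators when the subsolution ends uniformly below the terminal value.

The scalar proofs approximate the generator by Lipschitz functions, using suprema and infima. These operations are not available when the order is not a lattice. We keep the generator fixed and move the subsolution instead, as in the monotone iteration for elliptic equations \cite{Am}. Three facts make this possible.
\begin{itemize}
\item[(i)] Order preservation alone yields one BMO bound for all subsolutions. We use a Lyapunov function, in the spirit of \cite{XZ}, built from the gauges of the cone.
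\item[(ii)] We damp the equation at a random rate that dominates the quadratic variation of the current subsolution. Each step then becomes a small-data problem of the kind solved in \cite{Te}, and it can be compared with every supersolution by the distance function of \cite{BQR}.
\item[(iii)] Along the resulting increasing sequence, smallness of differences propagates forward in time. This turns pointwise convergence into uniform convergence, and the martingale integrands converge strongly.
\end{itemize}

We apply the theorem to matrix-valued SREs with jumps and regime switching. A solution of BMO type with uniformly invertible control Hessian exists if and only if there is an ordered pair of sub- and supersolutions of BMO type whose Hessians are uniformly invertible and have the same signature. That signature is arbitrary. The three cases of \cite{HSX} follow, with uniqueness, for states and controls of any dimension.

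Section 2 contains the setting and the assumptions, and Section 3 the general theory. Section 4 deals with SREs. In Section 5 we solve the associated control and game problems. Two lemmas on convex cones are proved in the Appendix.

\section{Problem formulation}
Let $(\Omega,\mathcal G,\mathbb G,\PP)$ be a filtered probability space satisfying the usual conditions. It carries a $d$-dimensional $\mathbb G$-Brownian motion $W$ and counting processes $N^1,\dots,N^r$, $r\ge0$, without common jumps and with bounded predictable intensities $\lambda^\nu$. Put $M^\nu=N^\nu-\int_0^\cdot\lambda^\nu ds$. We assume throughout that every local martingale starting from zero is a sum of stochastic integrals with respect to $W$ and the $M^\nu$.

Fix $T>0$ and a stopping time $\tau$. All processes are considered on $[0,\vartheta]$, where $\vartheta=T\wedge\tau$. We write $\E_\sigma$ for the conditional expectation given $\mathcal G_\sigma$. The letters $K$ and $c$ denote large and small positive constants that may change from line to line.

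\begin{remark}
The setting includes filtrations generated by a Brownian motion and finitely many Poisson processes. It also includes that of \cite{HSX,KLN}, where $r=1$, $N=\mathbf 1_{\tau\le\cdot}$, and $\mathbb G$ is the progressive enlargement of a Brownian filtration under immersion. There the representation property is due to Kusuoka \cite{Ku}.
\end{remark}

Let $\V$ be a finite-dimensional Euclidean space. Let $\cK\subset\V$ be a closed convex cone with nonempty interior and $\cK\cap(-\cK)=\{0\}$, and let $\cK^*$ be its dual cone. We write $y\le\tilde y$ if $\tilde y-y\in\cK$, and $[y,\tilde y]$ for the order interval. Fix $\e,\xi_0\in\V$ such that
\begin{equation}\label{units}
-|y|\e\le y\le|y|\e\quad(y\in\V),\qquad \langle\xi_0,y\rangle\ge2|y|\quad(y\in\cK).
\end{equation}
Order intervals are compact, and bounded increasing sequences converge. For $h=(h_1,\dots,h_d)\in\V^d$, $s\in\R^d$ and a function $\phi$ on $\V$, put $hs=\sum_ks_kh_k$ and $\nabla^2\phi[h]=\sum_k\langle\nabla^2\phi\,h_k,h_k\rangle$.

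By an \emph{It\^o process} we mean a bounded adapted c\`adl\`ag process $Y$ with values in $\V$ such that
\begin{equation}\label{ito}
dY=-g\,dt+Z\,dW+\sum_\nu(V^\nu-Y_-)\,dN^\nu,
\end{equation}
where $g,Z,V$ are predictable and $\int_0^\vartheta(|g|+|Z|^2)dt<\infty$ a.s. Thus $V^\nu$ is the value after a jump of $N^\nu$. We set $V^\nu=Y_-$ where $\lambda^\nu=0$. The coefficients $(g,Z,V)$ are then determined $dt\otimes d\PP$-a.e., and $Y\le\tilde Y$ implies $V\le\tilde V$, meaning $V^\nu\le\tilde V^\nu$ a.e.\ for each $\nu$. Coefficients always carry the same decoration as their process. The \emph{continuous drift} of $\phi(Y)$ is the expression
\[
-\langle\nabla\phi(Y),g\rangle+\tfrac12\nabla^2\phi(Y)[Z].
\]

For a process $w$, put
\[
\|w\|_*=\sup_\sigma\Big\|\E_\sigma\int_\sigma^\vartheta|w_s|\,ds\Big\|_\infty,
\]
where $\sigma$ runs over the stopping times bounded by $\vartheta$. Recall the energy inequality $\E(\int_0^\vartheta|w|ds)^2\le2\|w\|_*^2$. Let $\cB$ be the class of It\^o processes with $\||g|+|Z|^2\|_*<\infty$. These are the processes of BMO type mentioned above.

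Given a $\mathcal G_\vartheta$-measurable terminal value $G$, we consider the BSDE
\begin{equation}\label{bsde}
Y_t=G+\int_t^\vartheta f(s,Y_{s-},Z_s,V_s)\,ds-\int_t^\vartheta Z_s\,dW_s-\sum_\nu\int_{(t,\vartheta]}(V^\nu_s-Y_{s-})\,dN^\nu_s.
\end{equation}
With $U^\nu=V^\nu-Y_-$, this is the usual BSDE driven by $W$ and the $M^\nu$, with generator $f-\sum_\nu\lambda^\nu U^\nu$. We suppress $(t,\omega)$, and left limits in $dt$-terms.

Fix two processes $\underline Y\le\overline Y$ in $\cB$, called the \emph{barriers}, and a constant $\eta>0$. The generator is predictable in $(t,\omega)$ and is defined at least on
\[
\cD_t=\big\{(y,z,v):\ \underline Y_{t-}-\eta\e\le y\le\overline Y_{t-}+\eta\e,\ \ z\in\V^d,\ \ \underline V_t\le v\le\overline V_t\big\}.
\]

\begin{definition}
An It\^o process $Y$ with $\underline Y\le Y\le\overline Y$ is a subsolution if $g\le f(Y,Z,V)$ and $Y_\vartheta\le G$. It is a supersolution if the reverse inequalities hold, and a solution if it is both.
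\end{definition}

\begin{assumption}[Quadratic growth]\label{A1}
The generator is continuous on $\cD_t$. There are a constant $L$ and a predictable process $\mu\ge1$ with $\|\mu\|_*<\infty$ such that, on $\cD_t$,
\begin{align*}
|f(y,z,v)|&\le L(\mu+|z|^2),\\
|f(y,z,v)-f(\tilde y,z,v)|&\le L(\mu+|z|^2)|y-\tilde y|,\\
|f(y,z,v)-f(y,\tilde z,v)|&\le L(\sqrt\mu+|z|+|\tilde z|)|z-\tilde z|.
\end{align*}
\end{assumption}

The second assumption concerns two ordered processes at a moment when they touch. It has to take the curvature of the cone into account.

\begin{definition}
A quadruple $(\Delta,h,\xi,\Gamma)\in\cK\times\V^d\times\cK^*\times\mathbb S^d$ is a contact if there is a Borel map $\gamma:\R^d\to\cK$ such that, as $s\to0$,
\[
\gamma(s)=\Delta+hs+o(|s|),\qquad\langle\xi,\gamma(s)\rangle=s'\Gamma s+o(|s|^2).
\]
\end{definition}
Here $\mathbb S^d$ is the space of symmetric $d\times d$ matrices. At a contact, $\langle\xi,\Delta\rangle=0$ and $\Gamma\ge0$.

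\begin{assumption}[Order preservation]\label{A2}
For every contact $(\Delta,h,\xi,\Gamma)$,
\[
\big\langle\xi,\ f(y+\Delta,z+h,\tilde v)-f(y,z,v)\big\rangle+\tr\Gamma\ge0
\]
whenever both arguments lie in $\cD_t$ and $v\le\tilde v$.
\end{assumption}

Taking $\gamma=0$ shows that $f$ is nondecreasing in $v$. For $\V=\R$, nothing more is required. For the orthant, Assumption \ref{A2} holds if each $f^i$ depends on $z$ only through $z^i$ and is nondecreasing in $v$ and in $y^j$, $j\ne i$. For the cone of positive semidefinite matrices, it allows the fully coupled quadratic terms of Section 4.

\begin{remark}
For a deterministic autonomous generator $f(y,z)$ without jumps, satisfying Assumption \ref{A1} with $\mu=1$, Assumption \ref{A2} is necessary for comparison at interior points of the domain. Indeed, let $\sigma=\varepsilon\wedge\inf\{t:|W_t|=\varepsilon\}$. The ordered terminal values $y+zW_\sigma$ and $y+zW_\sigma+\gamma(W_\sigma)$ are within $O(\varepsilon)$ of constants. The small-data contraction of \cite{Te} gives solutions $Y^1,Y^2$ on $[0,\sigma]$ within $O(\varepsilon)$ of the same constants. It\^o's formula for $|Y^1-y-zW|^2$ and $|Y^2-y-\Delta-(z+h)W|^2$ gives $\E\int_0^\sigma(|Z^1-z|^2+|Z^2-z-h|^2)dt=o(\E\sigma)$. Hence
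\[
\E\langle\xi,Y^2_0-Y^1_0\rangle=\big(\langle\xi,f(y+\Delta,z+h)-f(y,z)\rangle+\tr\Gamma+o(1)\big)\,\E\sigma,
\]
and comparison forces the inequality in Assumption \ref{A2}.
\end{remark}

\section{Solvability of order-preserving quadratic BSDEs}

\begin{theorem}[Existence]\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold. Suppose that $\underline Y$ is a subsolution and $\overline Y$ is a supersolution. Then \eqref{bsde} has solutions $Y^{\min},Y^{\max}\in\cB$ between the barriers such that $Y^{\min}$ lies below every supersolution and $Y^{\max}$ lies above every subsolution.
\end{theorem}

The hypotheses of this theorem are in force up to and including Theorem \ref{unique}. They are invariant under the reflection
\begin{equation}\label{reflect}
Y\mapsto-Y,\qquad f(y,z,v)\mapsto-f(-y,-z,-v),
\end{equation}
which exchanges sub- and supersolutions. The proof rests on three lemmas. To a subsolution $Y$ we attach its defect and its weight,
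\begin{equation}\label{weight}
a=f(Y,Z,V)-g\in\cK,\qquad w=\mu+|Z|^2+|a|.
\end{equation}

\begin{lemma}\label{energy}
There is a constant $K_0$ such that $\|w\|_*\le K_0$ for every subsolution. In particular, all subsolutions and supersolutions belong to $\cB$.
\end{lemma}
\pf
For an interior point $u$ of $\cK$, let $p_u(x)=\max\{s\in\R:x\ge su\}$ be the concave gauge of Lemma \ref{gauge}. Let $Y$ be a subsolution and $\tilde Y$ an It\^o process with $Y\le\tilde Y\le\overline Y$. Put $\Delta=\tilde Y-Y$ and $h=\tilde Z-Z$. For $\zeta\in[0,\eta\e]$, write
\[
p=p_u(\Delta+\zeta),\qquad\xi=\nabla p_u(\Delta+\zeta),\qquad\beta_k=\langle\xi,h_k\rangle,\qquad u\beta=(\beta_ku)_{k\le d}.
\]
The point $\tilde Y+\zeta-pu$ lies in $[Y,\overline Y+\eta\e]$. So Lemma \ref{gauge}(i), Assumption \ref{A2} and $g\le f(Y,Z,V)$ give, for a.e.\ $\zeta$,
\begin{equation}\label{gaugeineq}
\langle\xi,g\rangle+\tfrac12\nabla^2p_u(\Delta+\zeta)[h]\le\big\langle\xi,f(\tilde Y+\zeta-pu,\tilde Z-u\beta,\tilde V)\big\rangle.
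\end{equation}

Now take $\tilde Y=\overline Y$ and put $\overline w=\mu+|\overline Z|^2+|\overline g|$. Let $\rho$ be a smooth probability density supported in $[\eta\e/2,\eta\e]$. For $\zeta$ in its support, $\Delta+\zeta$ stays in a fixed compact subset $\mathcal C$ of the interior of $\cK$. Let $\mathcal U$ be a compact neighbourhood of $\mathcal C$ in the interior of $\cK$.

For $u\in\mathcal U$ the vector $\xi$ is bounded. By \eqref{gaugeineq}, the continuous drift of $p_u(\Delta+\zeta)$ is at most $K(\overline w+|\beta|^2)$. For a large constant $\kappa$, the continuous drift of $\exp(-\kappa p_u(\Delta+\zeta))$ is therefore at least
\[
\kappa\exp(-\kappa p)\big(\tfrac\kappa2|\beta|^2-K\overline w-K|\beta|^2\big)\ge c|\beta|^2-K\overline w.
\]
These are pointwise inequalities, valid for a.e.\ $\zeta$. We apply It\^o's formula only to the smooth function
\[
\Phi(x)=\int_{\mathcal U}\int\exp\big(-\kappa p_u(x+\zeta)\big)\rho(\zeta)\,d\zeta\,du.
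\]
The function $\exp(-\kappa p_u)$ is convex, so its distributional Hessian dominates its a.e.\ Hessian. Integrating first in $\zeta$ and then in $u$, and using Lemma \ref{gauge}(ii), we find that the continuous drift of $\Phi(\Delta)$ is at least $c|h|^2-K\overline w$.

The process $\Phi(\Delta)$ and the intensities are bounded. It\^o's formula and localization give $\||h|^2\|_*\le K$. Hence $\||Z|^2\|_*\le K$ and $\|f(Y,Z,V)\|_*\le K$. Finally, by \eqref{units}, the bounded process $\langle\xi_0,Y\rangle$ has continuous drift at least $2|a|-K|f(Y,Z,V)|$. So $\|a\|_*\le K$. The statement about supersolutions follows from \eqref{reflect}.
\eof

\begin{lemma}\label{step}
There are constants $\kappa>0$ and $\theta\in(0,1)$ with the following property. For every subsolution $Y$, with weight $w$, there is a subsolution $\widehat Y\ge Y$ such that
\begin{equation}\label{damped}
\widehat g=f(\widehat Y,\widehat Z,V)-\kappa w(\widehat Y-Y),\qquad\widehat Y_\vartheta=Y_\vartheta+\theta(G-Y_\vartheta).
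\end{equation}
Moreover, $\widehat Y\le Y^+$ for every supersolution $Y^+\ge Y$.
\end{lemma}
\pf
We choose $\varepsilon\le\min(1,\eta/4)$ small, then $\kappa$ large and $\theta$ small. The constants $K$ depend on none of these numbers. By Lemma \ref{energy}, they do not depend on $Y$ either.

\emph{Step 1. Solving \eqref{damped}.} Consider the Banach space of triples $(X,H,U)$, with $X$ adapted and c\`adl\`ag and $H,U$ predictable, normed by
\[
\|(X,H,U)\|=\|X\|_\infty+\||H|^2\|_*^{1/2}+\|U\|_\infty.
\]
Let $\chi$ be bounded and $\mathcal G_\vartheta$-measurable. Let $\phi$ be predictable with $|\phi|\le\sqrt w\,b+\varrho$, where $\|b^2\|_*$ and $\|\varrho\|_*$ are finite. The formula
\[
X_t=\E_t\Big[\exp\Big(-\kappa\int_t^\vartheta w\Big)\chi+\int_t^\vartheta\exp\Big(-\kappa\int_t^sw\Big)\phi_s\,ds\Big]
\]
and martingale representation give a solution of
\begin{equation}\label{linear}
dX=-(\phi-\kappa wX)dt+H\,dW+\sum_\nu U^\nu dM^\nu,\qquad X_\vartheta=\chi.
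\end{equation}
We take $U^\nu=0$ where $\lambda^\nu=0$, so that $|U^\nu|\le2\|X\|_\infty$. The Cauchy--Schwarz inequality and It\^o's formula for $|X|^2$ give, respectively,
\begin{align*}
\|X\|_\infty&\le\|\chi\|_\infty+(2\kappa)^{-1/2}\|b^2\|_*^{1/2}+\|\varrho\|_*,\\
\||H|^2\|_*&\le\|\chi\|_\infty^2+(2\kappa)^{-1}\|b^2\|_*+2\|X\|_\infty\|\varrho\|_*.
\end{align*}
Thus
\begin{equation}\label{linest}
\|(X,H,U)\|\le K\big(\|\chi\|_\infty+\kappa^{-1/2}\|b^2\|_*^{1/2}+\|\varrho\|_*\big).
\end{equation}

Map a triple $(X,H,U)$ of norm at most $\varepsilon$ to the solution of \eqref{linear} with
\[
\chi=\theta(G-Y_\vartheta),\qquad\phi=a+f(Y+X,Z+H,V)-f(Y,Z,V)-\sum_\nu\lambda^\nu U^\nu.
\]
Since $|a|\le w$, the image of zero has norm at most $K(\theta+\kappa^{-1/2})$. For two triples at distance $l$, Assumption \ref{A1} gives $|\phi_1-\phi_2|\le\sqrt w\,b+\varrho$ with
\[
b=K\big(\sqrt w\,l+|H_1-H_2|\big),\qquad\varrho=K\big(|H_1|^2l+(|H_1|+|H_2|)|H_1-H_2|\big).
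\]
By \eqref{linest}, the map has Lipschitz constant at most $K(\kappa^{-1/2}+\varepsilon)$. With our choice of parameters it is a contraction of the closed $\varepsilon$-ball. If $(X,H,U)$ is its fixed point, then $\widehat Y=Y+X$ satisfies \eqref{damped}, and
\begin{equation}\label{small}
|\widehat Y-Y|\le\varepsilon,\qquad\widehat Z=Z+H,\qquad\||H|^2\|_*\le\varepsilon^2.
\end{equation}

\emph{Step 2. Comparison.} Let $(Y^1,Y^2)$ be either $(Y,\widehat Y)$ or $(\widehat Y,Y^+)$. Put $\Delta=Y^2-Y^1$, $h=Z^2-Z^1$ and $f^j=f(Y^j,Z^j,V)$. In both cases
\begin{equation}\label{both}
g^2-g^1\ge f^2-f^1-\kappa w\Delta,\qquad\Delta_\vartheta\in\cK,\qquad\operatorname{dist}(\Delta,\cK)\le\varepsilon.
\end{equation}
In the second case we have used $Y^+\ge Y$ and the monotonicity of $f$ in $v$. We show that $\Delta\in\cK$.

Let $\Pi$ be the projection onto $\cK$ and $\varphi=\frac12\operatorname{dist}(\cdot,\cK)^2$. Take $x=\Delta+\zeta$, $|\zeta|\le\varepsilon$, to which Lemma \ref{proj} applies. It provides a contact $(\Pi x,h-\hat h,\xi,\Gamma)$ with $\xi=\Pi x-x$ and $|\xi|\le2\varepsilon$.

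In $f^2-f^1$, change the argument $(\widehat Y,\widehat Z)$ so that the difference of the two arguments becomes $(\Pi x,h-\hat h)$. This moves $\widehat Y$ by at most $|\xi|+|\zeta|$, so we stay in $\cD_t$, and it moves $\widehat Z$ by $|\hat h|$. Assumptions \ref{A1} and \ref{A2} give
\begin{align*}
\langle\xi,f^2-f^1\rangle+\tfrac12\nabla^2\varphi(x)[h]
&\ge\tfrac12|\hat h|^2-L|\xi|\Big((\mu+|\widehat Z|^2)(|\xi|+|\zeta|)+(\sqrt\mu+2|\widehat Z|+|\hat h|)|\hat h|\Big)\\
&\ge-K(w+|H|^2)(|\xi|+|\zeta|)^2,
\end{align*}
provided $8L\varepsilon\le1$.

Integrate this inequality against a mollifier $\rho(\zeta)$ and apply It\^o's formula to $\int\varphi(\Delta+\zeta)\rho(\zeta)d\zeta$. We may use \eqref{both} because $-\nabla\varphi$ takes values in $\cK^*$. A jump decreases this nonnegative process by at most its current value. The resulting lower bound for the drift is dominated by a multiple of the integrable process $w+|H|^2$. So we can localize, take conditional expectations, and let $\rho$ tend to the Dirac mass. Since $\langle\nabla\varphi(\Delta),\Delta\rangle=|\nabla\varphi(\Delta)|^2=2\varphi(\Delta)$, we obtain
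\[
\varphi(\Delta_\sigma)\le\E_\sigma\int_\sigma^\vartheta\Big(K(w+|H|^2)+\sum_\nu\lambda^\nu-2\kappa w\Big)\varphi(\Delta)\,ds.
\]
For large $\kappa$, \eqref{small} gives $\|\varphi(\Delta)\|_\infty\le K\varepsilon^2\|\varphi(\Delta)\|_\infty$. Hence $\varphi(\Delta)=0$ if $K\varepsilon^2<1$.

Taking $Y^+=\overline Y$, we get $Y\le\widehat Y\le\overline Y$. Then $V\le\widehat V$, and \eqref{damped} shows that $\widehat Y$ is a subsolution.
\eof

\begin{lemma}\label{harnack}
Let $\Delta^k$ be uniformly bounded $\cK$-valued It\^o processes such that $\Delta^k_\sigma\to0$ a.s.\ for every stopping time $\sigma\le\vartheta$. Suppose that their first two coefficients $(g^k,h^k)$ satisfy
\begin{equation}\label{harnhyp}
g^k\ge-\big(b^k|\Delta^k|+\sqrt{b^k}\,|h^k|+\varrho^k\big)\e,
\end{equation}
where $b^k,\varrho^k\ge0$ are predictable, $\sup_k\E\int_0^\vartheta b^kdt<\infty$, and $\int_0^\vartheta\varrho^kdt\to0$ in probability. Then $\sup_t|\Delta^k_t|\to0$ in probability.
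\end{lemma}
\pf
On $\cK$ put $q(y)=\langle\xi_0,y\rangle-|y|\ge|y|$ and $\psi=\sqrt q$. By \eqref{units}, $\nabla\psi\in\cK^*$ on $\cK\setminus\{0\}$. The Hessian of $q$ is negative semidefinite with kernel $\R y$, and $\langle\nabla q(y),y\rangle>0$. So the Hessian of $\psi$ is negative definite. By homogeneity,
\[
|\nabla\psi(y)|\le K\frac{\psi(y)}{|y|},\qquad\nabla^2\psi(y)[h]\le-c\,\psi(y)\frac{|h|^2}{|y|^2},\qquad y\in\cK\setminus\{0\}.
\]
Fix $\varepsilon>0$ and put $X=\Delta^k+\varepsilon\e$. Then $|\Delta^k|+\varepsilon\le K|X|$. The continuous drift of $\psi(X)$ is at most
\[
\psi(X)\Big(Kb^k+K\sqrt{b^k}\frac{|h^k|}{|X|}+K\frac{\varrho^k}\varepsilon-c\frac{|h^k|^2}{|X|^2}\Big)\le K\Big(b^k+\frac{\varrho^k}\varepsilon\Big)\psi(X),
\]
with $K$ independent of $k$ and $\varepsilon$.

Let $\tau_0=0$, and let $\tau_1,\tau_2,\dots$ be the jump times of $\sum_\nu N^\nu$, capped at $\vartheta$. Consider $\psi(X)\exp(-K\int_{\tau_j}^\cdot(b^k+\varrho^k/\varepsilon))$ on $[\tau_j,\tau_{j+1}]$, with its jump at $\tau_{j+1}$ removed. It is a nonnegative supermartingale. Also $\psi(X)\ge|\Delta^k|^{1/2}$. The maximal inequality gives, for $s,R>0$,
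\[
\PP\Big(\sup_{[\tau_j,\tau_{j+1})}|\Delta^k|>s^2\Big)\le\PP\Big(\int_0^\vartheta\Big(b^k+\frac{\varrho^k}\varepsilon\Big)dt>R\Big)+\frac{\exp(KR)}s\,\E\psi(\Delta^k_{\tau_j}+\varepsilon\e).
\]
Let $k\to\infty$, then $\varepsilon\to0$, then $R\to\infty$. The left side tends to zero. This suffices, because $\Delta^k_\vartheta\to0$ and $\PP(\tau_j<\vartheta)\to0$.
\eof

\noindent\textbf{Proof of Theorem \ref{main}:}
Start from $Y^0=\underline Y$, and let $Y^{k+1}$ be obtained from $Y^k$ by Lemma \ref{step}. The $Y^k$ are subsolutions, increase with $k$, and lie below every supersolution. Their weights satisfy $\|w^k\|_*\le K_0$. Moreover,
\begin{equation}\label{scheme}
g^{k+1}=f(Y^{k+1},Z^{k+1},V^k)-\kappa w^k(Y^{k+1}-Y^k),\qquad G-Y^k_\vartheta=(1-\theta)^k(G-\underline Y_\vartheta).
\end{equation}
Let $Y$ and $V$ be the increasing limits of $Y^k$ and $V^k$.

First apply Lemma \ref{harnack} to $Y^{k+1}-Y^k$. Since $g^k\le f(Y^k,Z^k,V^k)$, Assumption \ref{A1} gives \eqref{harnhyp} with $b^k=K(w^k+w^{k+1})$ and $\varrho^k=0$. So $\sup_t|Y^{k+1}_t-Y^k_t|\to0$ in probability, and
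\begin{equation}\label{vanish}
\int_0^\vartheta w^k|Y^{k+1}-Y^k|\,dt\to0\quad\text{in probability}.
\end{equation}

Next take any indices $l=l(k)>k$ and apply the lemma to $Y^{l+1}-Y^{k+1}$. Since $V^l\ge V^k$, \eqref{scheme} gives \eqref{harnhyp} with
\[
b^k=K(w^{k+1}+w^{l+1}),\qquad\varrho^k=\kappa w^l|Y^{l+1}-Y^l|.
\]
The hypothesis on $\varrho^k$ is \eqref{vanish}. Therefore $S_{kl}=\sup_t|Y^l_t-Y^k_t|\to0$ in probability as $k,l\to\infty$.

It\^o's formula for $|Y^l-Y^k|^2$ now gives
\[
\E\int_0^\vartheta|Z^l-Z^k|^2dt\le\E\Big[S_{kl}^2\Big(1+\sum_\nu N^\nu_\vartheta\Big)+2S_{kl}\int_0^\vartheta(|g^k|+|g^l|)\,dt\Big].
\]
The $S_{kl}$ are uniformly bounded, and the integrals on the right are bounded in $L^2$ by the energy inequality. So $Z^k$ converges in $L^2(dt\otimes d\PP)$ to some $Z$. By continuity and uniform integrability, $f(Y^{k+1},Z^{k+1},V^k)\to f(Y,Z,V)$ in $L^1(dt\otimes d\PP)$.

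With \eqref{scheme} and \eqref{vanish}, we can pass to the limit in \eqref{ito}. Thus $Y^{\min}:=Y$ solves \eqref{bsde} and lies below every supersolution. It belongs to $\cB$ by Lemma \ref{energy}. The reflection \eqref{reflect} gives $Y^{\max}$.
\eof

For uniqueness we need a uniform form of strict comparison.

\begin{lemma}\label{gap}
Let $Y\le\tilde Y$ be a subsolution and a supersolution with $\tilde Y_\vartheta-Y_\vartheta\ge\delta\e$ for a constant $\delta>0$. Then $\tilde Y-Y\ge c\,\e$ on $[0,\vartheta]$ for a constant $c>0$.
\end{lemma}
\pf
Use \eqref{gaugeineq} with $u=\e$ and $\zeta\in[\varepsilon\e,2\varepsilon\e]$, where $2\varepsilon\le\eta$. Then $p\ge\varepsilon$, so $|\zeta-p\e|\le Kp$. Put $b=\mu+|Z|^2+|\tilde Z|^2$. We have $|\beta|\le K\sqrt b$, and $\|b\|_*<\infty$ by Lemma \ref{energy}. Since $\tilde g\ge f(\tilde Y,\tilde Z,\tilde V)$, the continuous drift of $p_\e(\Delta+\zeta)$ is at most $K(bp+\sqrt b\,|\beta|)$. That of its square root is at most
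\[
\frac{K(bp+\sqrt b\,|\beta|)}{2\sqrt p}-\frac{|\beta|^2}{8p^{3/2}}\le Kb\sqrt p.
\]
Let $\psi(x)=\int\sqrt{p_\e(x+\zeta)}\,\rho(\zeta)d\zeta$, with a smooth probability density $\rho$ supported in $[\varepsilon\e,2\varepsilon\e]$. As $\sqrt{p_\e}$ is concave, the continuous drift of $\psi(\Delta)$ is at most $Kb\,\psi(\Delta)$, with $K$ independent of $\varepsilon$.

Fix a stopping time $\sigma\le\vartheta$. The process $\mathcal E_t=\mathbf 1_{\{N_t=N_\sigma\}}\exp(\int_\sigma^t\sum_\nu\lambda^\nu ds)$ is a bounded martingale starting from $1$. The process $\mathcal E\,\psi(\Delta)\exp(-K\int_\sigma^\cdot b)$ is a nonnegative supermartingale. By Jensen's inequality,
\[
\psi(\Delta_\sigma)\ge\sqrt\delta\;\E_\sigma\Big[\mathcal E_\vartheta\exp\Big(-K\int_\sigma^\vartheta b\Big)\Big]\ge\sqrt\delta\,\exp\big(-K\|\mathcal E_\vartheta\|_\infty\|b\|_*\big).
\]
The right side is bounded below uniformly in $\sigma$ and $\varepsilon$. Letting $\varepsilon\to0$ gives $p_\e(\Delta_\sigma)\ge c$.
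\eof

\begin{theorem}[Uniqueness]\label{unique}
In Theorem \ref{main}, suppose also that $f$ is concave on $\cD_t$ for the order of $\cK$, and that $\underline Y_\vartheta\le G-\delta\e$ for a constant $\delta>0$. Then $Y^{\min}=Y^{\max}$.
\end{theorem}
\pf
We use the classical argument for concave monotone maps; see \cite{Am}. For $s\in[0,1]$, the process $Y^s=sY^{\max}+(1-s)\underline Y$ is a subsolution. Let $s$ be the largest number in $[0,1]$ with $Y^s\le Y^{\min}$. If $s<1$, Lemma \ref{gap} gives $Y^{\min}-Y^s\ge c\,\e$, and $s$ could be increased. Hence $s=1$.
\eof

For a globally defined generator, the barriers can be removed from the statement.

\begin{theorem}\label{global}
Let $f$ be defined for all $(y,z,v)$. Suppose that it satisfies Assumption \ref{A2} everywhere, and Assumption \ref{A1} on every set where $y$ and $v$ are bounded. Suppose also that
\[
|f(s\e,0,(s\e,\dots,s\e))|\le L_0(1+|s|),\qquad s\in\R.
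\]
Then, for every bounded $G$, equation \eqref{bsde} has a smallest and a largest bounded solution.
\end{theorem}
\pf
Put $\phi_R(t)=(R+1)\exp(L_0(T-t))-1$ and $R_0=\|G\|_\infty+1$. For $R\ge R_0$, the processes $-\phi_R\e$ and $\phi_R\e$ are a subsolution and a supersolution. Given a bounded solution $Y$, let $R\ge R_0$ be the smallest number with $-\phi_R\e\le Y\le\phi_R\e$. Lemma \ref{gap}, applied on both sides, excludes $R>R_0$. So all bounded solutions lie between $\pm\phi_{R_0}\e$, and Theorem \ref{main} applies.
\eof

\begin{remark}
For $\V=\R$ and $r=0$, this is the conclusion of Kobylanski's theorem \cite{Ko}, which needs only continuity of the generator. We use the local Lipschitz bounds of Assumption \ref{A1}, and we do not treat merely continuous generators.
\end{remark}

\section{Solvability of stochastic Riccati equations}
Let $\cM=\{1,\dots,\ell\}$, and let $(q_{ij})$ be the generator of a Markov chain on $\cM$. For each $i\in\cM$ we are given bounded predictable processes $A^i,C^i_k,E^i_\nu$ in $\R^{n\times n}$ and $B^i,D^i_k,F^i_\nu$ in $\R^{n\times m}$. We are also given a bounded predictable weight
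\[
\Psi^i=\begin{pmatrix}Q^i&(S^i)'\\S^i&R^i\end{pmatrix}\in\mathbb S^{n+m}
\]
and a bounded $\mathcal G_\vartheta$-measurable $G^i\in\mathbb S^n$. For a symmetric matrix $P$ we write $P[x]=x'Px$.

Take $\V=(\mathbb S^n)^\ell$ with the trace inner product. Let $\cK$ consist of the $\ell$-tuples of positive semidefinite matrices, and let $\e=(I,\dots,I)$. We write $(P,\Lambda)$ for $(Y,Z)$. For $x\in\R^n$ and $u\in\R^m$, put
\[
\sigma_k=C^i_kx+D^i_ku,\qquad\chi_\nu=E^i_\nu x+F^i_\nu u,\qquad b=A^ix+B^iu-\sum_\nu\lambda^\nu\chi_\nu,
\]
and define the quadratic form
\begin{align*}
H^i(P,\Lambda,V)[x,u]&=\Psi^i[x,u]+2x'P^ib+\sum_k\big(P^i[\sigma_k]+2\sigma_k'\Lambda^i_kx\big)\\
&\quad+\sum_\nu\lambda^\nu\big(V^{\nu,i}[x+\chi_\nu]-P^i[x]\big)+\sum_jq_{ij}P^j[x]\\
&=:\mathcal Q^i[x]+2u'\mathcal N^ix+\cR^i[u].
\end{align*}
Its Hessian in the control is, up to a factor $2$,
\[
\cR^i=R^i+\sum_k(D^i_k)'P^iD^i_k+\sum_\nu\lambda^\nu(F^i_\nu)'V^{\nu,i}F^i_\nu.
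\]
The system of SREs is equation \eqref{bsde} with terminal value $G=(G^i)$ and generator
\begin{equation}\label{sre}
f^i(P,\Lambda,V)=\mathcal Q^i-(\mathcal N^i)'(\cR^i)^{-1}\mathcal N^i,\qquad i\in\cM.
\end{equation}
For $n=r=1$, $S=0$ and $N=\mathbf 1_{\tau\le\cdot}$, the substitution $V=P_-+U$ gives the system of SREs with jumps of \cite{HSX}.

\begin{assumption}\label{A3}
There are processes $\underline P\le\overline P$ in $\cB$ and a constant $\delta>0$ with the following properties. The matrices $\underline\cR^i$ and $\overline\cR^i$ computed from them have no eigenvalue in $(-\delta,\delta)$ and have the same number of positive eigenvalues. The process $\underline P$ is a subsolution of \eqref{sre}, and $\overline P$ is a supersolution.
\end{assumption}

\begin{theorem}\label{riccati}
The system \eqref{sre} has a solution in $\cB$ with bounded $(\cR^i)^{-1}$, $i\in\cM$, if and only if Assumption \ref{A3} holds. In that case there are a minimal and a maximal solution between $\underline P$ and $\overline P$. They coincide if $\underline\cR^i>0$ for all $i$ and $\underline\Lambda$ is bounded.
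\end{theorem}
\pf
Such a solution can serve as both barriers, so the condition is necessary.

Conversely, let Assumption \ref{A3} hold. For small $\eta$ we have $\underline\cR^i-\frac\delta2I\le\cR^i\le\overline\cR^i+\frac\delta2I$ on $\cD_t$. Ordered eigenvalues are monotone functions of a symmetric matrix, so $\cR^i$ has no eigenvalue in $(-\delta/2,\delta/2)$. This gives Assumption \ref{A1} with $\mu=1$.

To check Assumption \ref{A2}, let $(\Delta,h,\xi,\Gamma)$ be a contact and write $\xi^i=\sum_ax_{ia}x_{ia}'$. Since $\langle\xi,\Delta\rangle=0$, we have $\Delta^ix_{ia}=0$. Consider the segment from $(P,\Lambda,V)$ to $(P+\Delta,\Lambda+h,\tilde V)$, where $V\le\tilde V$. It lies in $\cD_t$ if its endpoints do. The number $f^i[x_{ia}]$ is the value of $H^i[x_{ia},\cdot]$ at its unique critical point. Its derivative along the segment can therefore be computed with this point held fixed. Dropping the nonnegative terms that contain $\tilde V-V$ or $\Delta^j$, $j\ne i$, we see that the derivative of $\langle\xi,f\rangle$ is at least
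\begin{equation}\label{deriv}
\sum_k\sum_{i,a}\big(\Delta^i[\sigma_{kia}]+2\sigma_{kia}'h^i_kx_{ia}\big).
\end{equation}
Here $\sigma_{kia}$ is $\sigma_k$ evaluated at $x_{ia}$ and the critical point. Let $\epsilon_k$ be the $k$-th unit vector of $\R^d$. Since $\gamma^i$ is positive semidefinite,
\[
0\le\sum_{i,a}\gamma^i(s\epsilon_k)[x_{ia}+s\sigma_{kia}]=s^2\Big(\Gamma_{kk}+\sum_{i,a}\big(\Delta^i[\sigma_{kia}]+2\sigma_{kia}'h^i_kx_{ia}\big)\Big)+o(s^2).
\]
So \eqref{deriv} is at least $-\tr\Gamma$. Integration along the segment gives Assumption \ref{A2}, and Theorem \ref{main} applies.

Finally, let $\underline\cR^i>0$ and let $\underline\Lambda$ be bounded. Then $f(\cdot,\underline\Lambda,\cdot)$ is uniformly Lipschitz near $(\underline P,\underline V)$. For large $K$ and then small $\varepsilon>0$, the process $\underline P-\varepsilon\exp(K(T-t))\e$ can replace $\underline P$ in Assumption \ref{A3}, with $\delta/2$ in place of $\delta$. On the new domain, $f^i[x]=\min_uH^i[x,u]$ is a minimum of affine functions of $(P,\Lambda,V)$. Theorem \ref{unique} gives uniqueness.
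\eof

\begin{corollary}\label{cases}
Let $\Psi^i\ge0$ and $G^i\ge0$. Suppose that one of the following holds for some $\delta>0$ and all $i\in\cM$.
\begin{itemize}
\item[(i)] $R^i\ge\delta I$.
\item[(ii)] $G^i\ge\delta I$ and $R^i+\sum_k(D^i_k)'D^i_k+\sum_\nu\lambda^\nu(F^i_\nu)'F^i_\nu\ge\delta I$.
\item[(iii)] $r=1$, $N=\mathbf 1_{\tau\le\cdot}$, $G^i\ge\delta I$ on $\{\tau\le T\}$, and $R^i+\lambda(F^i)'F^i\ge\delta I$.
\end{itemize}
Then \eqref{sre} has exactly one bounded nonnegative solution in cases (i) and (iii), and exactly one bounded uniformly positive solution in case (ii).
\end{corollary}
\pf
Take $\underline P=0$ in case (i) and $\underline P=\delta N\e$ in case (iii). In both cases $\underline g=0$, $H^i(\underline P_-,0,\underline V)\ge0$, and $\underline\cR^i$ is uniformly positive. So $\underline P$ is a subsolution.

In case (ii), for $0<p\le1$ we have $H^i(p\e,0,p\e)\ge pH^i(\e,0,\e)$. The control block of $H^i(\e,0,\e)$ is at least $\delta I$. Hence $f(p\e,0,p\e)\ge-Kp\,\e$. We take $\underline P_t=\varepsilon\exp(-K(T-t))\e$ with $0<\varepsilon\le\min(1,\delta)$.

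Whenever $\cR^i>0$, we have $f^i(p\e,0,p\e)\le\mathcal Q^i\le L_0(1+p)I$ for $p\ge0$ and a constant $L_0$. So the process $\phi_R\e$ from the proof of Theorem \ref{global} is an upper barrier for all large $R$. Any two solutions of the stated class lie between such barriers when $\varepsilon$ is small and $R$ is large. Theorem \ref{riccati} gives both assertions.
\eof

\begin{remark}
Cases (i), (ii) and (iii) contain the Standard Case, Singular Case I and Singular Case II of \cite{HSX}. So the solutions of the SREs with jumps constructed there are unique in their classes. For positive $\cR$, existence is known by control methods in the settings of \cite{Ta,Du,ZDM,SXY,WLXZ,DWXZ}. Uniqueness among nonnegative solutions is known in the standard case \cite{Ta,ZDM} and for the liquidation model of \cite{FRSX}. The proof above uses no state equation and no cost functional, and its existence part does not use the sign of $\cR$. That part also remains valid if $\Psi^i$ is a bounded, uniformly Lipschitz, nondecreasing function of $P$ on $\cD_t$. Indeed, $\cR^i$ is still monotone, and \eqref{deriv} only gains a nonnegative term.
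\end{remark}

\section{Solution to the stochastic LQ control and game problems}
Let $\alpha$ be a Markov chain with generator $(q_{ij})$, independent of $\mathbb G$, and let $\mathbb H$ be the filtration generated by $\mathbb G$ and $\alpha$. Coefficients without a regime index are evaluated at $\alpha_{t-}$. A control $u$ is admissible if it is $\mathbb H$-predictable and $\E\int_0^\vartheta|u|^2dt<\infty$. The state and the cost are
\begin{gather}
dX=(AX+Bu)dt+\sum_k(C_kX+D_ku)dW^k+\sum_\nu(E_\nu X_-+F_\nu u)dM^\nu,\quad X_0=x,\ \alpha_0=i_0,\label{state}\\
J(u)=\E\Big[\int_0^\vartheta\Psi[X,u]\,dt+G^{\alpha_\vartheta}[X_\vartheta]\Big].\nonumber
\end{gather}
For an It\^o process $P$ with invertible $\cR$, put $\Theta=-\cR^{-1}\mathcal N$.

\begin{theorem}\label{lq}
Let Assumption \ref{A3} hold, with any signature, and let $\underline\Lambda$ and $\overline\Lambda$ be bounded. Then \eqref{sre} has exactly one solution $P$ between the barriers. The feedback control $u^*=\Theta X_-$ is admissible, and every admissible $u$ satisfies
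\begin{equation}\label{square}
J(u)=\E P^{i_0}_0[x]+\E\int_0^\vartheta\cR[u-\Theta X]\,dt.
\end{equation}
In particular:
\begin{itemize}
\item[(i)] If $\underline\cR>0$, then $u^*$ is the unique optimal control.
\item[(ii)] If $u=(u^1,u^2)$ and the diagonal blocks satisfy $\underline\cR_{11}\ge0$ and $\overline\cR_{22}\le0$, then $\Theta=(\Theta^1,\Theta^2)$ is a closed-loop saddle point. That is, $J(u)\ge J(u^*)$ for admissible $u$ with $u^2=\Theta^2X_-$, and $J(u)\le J(u^*)$ for admissible $u$ with $u^1=\Theta^1X_-$.
\end{itemize}
\end{theorem}
\pf
Let $P$ be an It\^o process between the barriers, and let $\int_0^\vartheta|u|^2dt<\infty$ a.s. It\^o's formula shows that $P^{\alpha_t}_t[X_t]$ is a local martingale plus the time integral of
\begin{equation}\label{drift}
\cR[u-\Theta X]+(f-g)[X]-\Psi[X,u].
\end{equation}

Now let $P$ be any solution between the barriers. To prove admissibility, we split the closed-loop state into two parts. The negative spectral subspace of $\overline\cR$ and the positive spectral subspace of $\underline\cR$ have complementary dimensions. On their unit spheres, the bounded form $\underline\cR$ is at most $-\delta$ and at least $\delta$, respectively. So the projection $\pi$ onto the first subspace along the second is well defined, predictable and bounded.

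Let $X_1,X_2$ solve \eqref{state} from $x$ and $0$, with the controls
\[
u_1=\overline\Theta X_{1-}+\pi v,\qquad u_2=\underline\Theta X_{2-}+(I-\pi)v,\qquad v=(\Theta-\overline\Theta)X_{1-}+(\Theta-\underline\Theta)X_{2-}.
\]
This is a linear system with pathwise square-integrable coefficients, so it has a unique solution. Since $u_1+u_2=\Theta(X_1+X_2)_-$, the sum $X_1+X_2$ is the closed-loop state and $u^*=u_1+u_2$.

Apply \eqref{drift} to the four terms of the nonnegative process
\[
(\overline P-P)^{\alpha}[X_1]+(P-\underline P)^{\alpha}[X_2].
\]
The terms containing $\Psi$ cancel. So do those containing $\cR$, because $u_1-\Theta X_1=-(u_2-\Theta X_2)$. As $\overline P$ and $\underline P$ are a supersolution and a subsolution, the drift is at most
\[
\overline\cR[\pi v]-\underline\cR[(I-\pi)v]\le-\delta\big(|\pi v|^2+|(I-\pi)v|^2\big).
\]
Hence $\pi v$ and $(I-\pi)v$ are square integrable. The gains $\underline\Theta$ and $\overline\Theta$ are bounded. The standard estimates for linear equations then show that $u_1$, $u_2$ and $u^*$ are admissible.

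For admissible $u$ we have $\E\sup_t|X_t|^2<\infty$. Integration by parts against the running maximum of $|X|^2$ gives
\[
\E\int_0^\vartheta|\Lambda|^2|X|^2dt\le\||\Lambda|^2\|_*\,\E\sup_t|X_t|^2.
\]
Here the norm is the same in $\mathbb G$ and $\mathbb H$, by independence. Thus $u\mapsto u-\Theta X_-$ is a bounded affine map in $L^2$. Taking expectations in \eqref{drift}, after localization, gives \eqref{square}. Assertions (i) and (ii) follow, since $\underline\cR\le\cR\le\overline\cR$.

By \eqref{square}, $u^*$ is a critical point of $J$, with value $\E P_0^{i_0}[x]$. A quadratic functional has the same value at all its critical points. So this number does not depend on the choice of the solution $P$. The same argument applies from time $t$ in regime $i$, with initial state $x\mathbf 1_O$, where $O\in\mathcal G_t$ and $O\subset\{t<\vartheta\}$. It determines $\E(\mathbf 1_OP^i_t[x])$, and therefore $P$.
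\eof

\begin{remark}
Theorem \ref{lq} applies in all three cases of Corollary \ref{cases}. For a game, suppose that $R_{11}\ge\kappa I$ and $R_{22}\le-\kappa I$, which is the type of hypothesis used for a scalar state in \cite{ZX}. Take the barriers $\pm\phi_{R_0}\e$ from the proof of Theorem \ref{global}, with $L_0$ large. If $\kappa$ is large in terms of $T$ and the bounds on the other data, then $|\cR^{-1}|\le K/\kappa$ between these barriers, and Assumption \ref{A3} holds. So such games have a closed-loop saddle point for states of any dimension, with both players acting on the diffusion and on the jumps.
\end{remark}

\appendix
\section{Appendix}
We use Rademacher's theorem and Alexandrov's theorem \cite[Chapter 6]{EG}. The latter states that a convex function has a second-order Taylor expansion almost everywhere. The Hessian in this expansion is the density of the absolutely continuous part of the distributional Hessian, which is a nonnegative matrix measure.

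\begin{lemma}\label{proj}
Let $\Pi$ be the projection onto $\cK$ and $\varphi(x)=\frac12|x-\Pi x|^2$. Then $\xi=\Pi x-x=-\nabla\varphi(x)$ is a $1$-Lipschitz function of $x$, with $\xi\in\cK^*$ and $\langle\xi,\Pi x\rangle=0$. For a.e.\ $x$ and every $h\in\V^d$, with $\hat h_k=\nabla^2\varphi(x)h_k$, there is a contact $(\Pi x,h-\hat h,\xi,\Gamma)$ such that
\[
2\tr\Gamma=\nabla^2\varphi(x)[h]-|\hat h|^2.
\]
\end{lemma}
\pf
The first statements are standard properties of the projection onto a closed convex cone. Let $\Pi$ be differentiable at $x$, and put $\gamma(s)=\Pi(x+hs)$. Then $\gamma(s)-\Pi x-hs=-\hat hs+o(|s|)$. Hence
\[
\varphi(x+hs)=\tfrac12\big|\xi+(\gamma(s)-\Pi x-hs)\big|^2=\varphi(x)-\langle\xi,hs\rangle+\langle\xi,\gamma(s)\rangle+\tfrac12|\hat hs|^2+o(|s|^2).
\]
Comparison with the Taylor expansion of $\varphi$ gives $2\langle\xi,\gamma(s)\rangle=\langle\hat hs,hs\rangle-|\hat hs|^2+o(|s|^2)$.
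\eof

For an interior point $u$ of $\cK$, put
\[
p_u(x)=\max\{s\in\R:x\ge su\}=\min\{\langle\xi,x\rangle:\xi\in\cK^*,\ \langle\xi,u\rangle=1\}.
\]
This function is concave and Lipschitz in $x$, locally uniformly in $u$. It is differentiable at $x$ exactly when the minimizer is unique, and then $\nabla p_u(x)$ is that minimizer.

\begin{lemma}\label{gauge}
(i) For a.e.\ $x$ and every $h\in\V^d$, with $\xi=\nabla p_u(x)$ and $\beta_k=\langle\xi,h_k\rangle$, there is a contact $(x-p_u(x)u,h-u\beta,\xi,\Gamma)$ such that $2\tr\Gamma=-\nabla^2p_u(x)[h]$.

(ii) Let $\mathcal C$ be compact, and let $\mathcal U$ be a compact neighbourhood of $\mathcal C$ in the interior of $\cK$. There is $c>0$ such that
\[
\int_{\mathcal U}\langle\nabla p_u(x),y\rangle^2du\ge c|y|^2,\qquad x\in\mathcal C,\ y\in\V.
\]
\end{lemma}
\pf
(i) Let $p_u$ have a second-order expansion at $x$. The map $\gamma(s)=x+hs-p_u(x+hs)u$ takes values in $\cK$, and
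\[
\langle\xi,\gamma(s)\rangle=p_u(x)+\langle\xi,hs\rangle-p_u(x+hs)=-\tfrac12\langle\nabla^2p_u(x)hs,hs\rangle+o(|s|^2).
\]

(ii) For $x\in\mathcal C$, the function
\[
u\mapsto1/p_u(x)=\max\{\langle\xi,u\rangle:\xi\in\cK^*,\ \langle\xi,x\rangle=1\}
\]
is convex. So for a.e.\ $u$ the optimizer is unique, and $\nabla p_u(x)=-\nabla_u\log p_u(x)$. The integral is thus the squared $L^2(\mathcal U)$-norm of the derivative of $u\mapsto\log p_u(x)$ in the direction $y$. These functions are uniformly Lipschitz near $\mathcal U$ and depend continuously on $x$. Their gradients therefore depend weakly continuously on $x$, and the integral is lower semicontinuous in $(x,y)$.

If the integral vanishes, then $p_{x\pm sy}(x)=p_x(x)=1$ for small $s>0$. This gives $x\ge x\pm sy$, so $y=0$ because the cone is pointed. The claim follows by compactness.
\eof

\end{document}
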